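# Simplex Shapes and Failure of the Nelder–Mead Method in Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a strictly convex function of two variables with bounded level sets, the triangles of the standard Nelder–Mead algorithm have diameters tending to zero, but need not approach the minimizer. Lagarias, Reeds, Wright and Wright suggested that, for suitably smooth functions, such a failure requires the triangles to elongate without limit. We show that, within this class, every failure entails elongation if and only if no contour line has a corner. The main step is a construction: at any corner of a contour line of any convex function on the plane, some run of the algorithm converges to the corner with all angles bounded away from zero. We also show that elongation can be arbitrarily slow on strongly convex $C^1$ functions. Finally, we construct one strictly convex $C^3$ function with bounded level sets on which the algorithm, in exact arithmetic, fails from every nondegenerate triangle with rational vertices.

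## 1. Introduction

The Nelder–Mead algorithm [9] searches for a minimizer by comparing function values at the vertices of a simplex and replacing the worst vertex. It has been in constant use for sixty years. Its distinctive feature is that the shape of the simplex is free to change, and its failures are usually attributed to this freedom.

Lagarias, Reeds, Wright and Wright [7] analyzed the algorithm on strictly convex functions with bounded level sets. With the standard coefficients, they proved convergence to the minimizer in dimension 1. In dimension 2 they proved that the vertex values have a common limit and that the diameters tend to zero. McKinnon [8] showed that the common limit can exceed the minimum, even for a $C^3$ function. His examples, including the nonsmooth ones, start from a specially chosen triangle and repeat one move forever. The ratio of length to width grows by a factor of about $1.42$ per iteration.

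Section 6 of [7] suggests that, under a smoothness assumption, unlimited elongation accompanies every failure. The closest result known to us is due to Lagarias, Poonen and Wright [6, Lemma 3.8]. They prove this for the algorithm without expansions, on $C^2$ functions with positive definite Hessian, as a step toward their convergence theorem. Control of shape, together with a sufficient decrease condition, also underlies the results of Kelley [4] and Tseng [11] for smooth functions. Galántai [3] studies modes of failure through infinite matrix products.

Direct search methods with a fixed set of directions are well known to stall at kinks [5]. A fixed shape is built into those methods, whereas each Nelder–Mead contraction halves the triangle in one direction only. A failure without elongation therefore needs infinitely many distortions to cancel, while every trial point avoids an open cone of descent directions.

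Our results concern the standard algorithm in the plane, in exact arithmetic.

1. If $f$ is strictly convex with bounded level sets and its contour lines have no corners, then the aspect ratio tends to infinity in every failing run (Theorem 3.1). This covers all differentiable functions in the class.
2. If $f$ is convex and a contour line has a corner, then some run converges to that corner with bounded aspect ratio (Theorem 5.1). Each of its iterations improves on the discarded vertex by an amount proportional to the diameter.
3. The elongation in Result 1 can be slower than any prescribed rate, even for strongly convex $C^1$ functions (Theorem 5.2).
4. For any countable family of nondegenerate initial triangles, there is one strictly convex $C^3$ function with bounded level sets on which all of them lead to failure (Theorem 6.1).

None of these results asserts failure on a set of initial triangles of positive measure.

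For Results 2 and 3 we switch between sequences of moves that widen and narrow the triangle. Switching of this kind is used to obtain zero Lyapunov exponents in dynamical systems [1]. Here we must also control the direction of the triangle, and have all the moves selected by a given convex function. Result 4 uses McKinnon's example as a component. Building convex counterexamples through nested level sets is familiar from [2].

Section 2 fixes notation, and Section 3 proves Result 1. Section 4 constructs the move sequences used in Section 5 to prove Results 2 and 3. Section 6 proves Result 4, and Section 7 lists open questions.

## 2. The Nelder–Mead Algorithm in the Plane

### 2.1. Statement of the algorithm

An iteration starts from a nondegenerate triangle $(v_1,v_2,v_3)$ whose values $f_i=f(v_i)$ satisfy $f_1\le f_2\le f_3$. In terms of the *edges* $\mathbf a=v_2-v_1$ and $\mathbf b=v_3-v_2$, the reflection, expansion, outside contraction and inside contraction points are

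$$
v_r=v_1-\mathbf b,\quad v_e=v_1-\tfrac12\mathbf a-2\mathbf b,\quad v_c=v_1+\tfrac14\mathbf a-\tfrac12\mathbf b,\quad v_{cc}=v_1+\tfrac34\mathbf a+\tfrac12\mathbf b. \tag{2.1}
$$

Their values are denoted by $f_r,f_e,f_c,f_{cc}$. The vertex $v_3$ is replaced as follows.

1. If $f_r<f_1$, take $v_e$ when $f_e<f_r$, and $v_r$ otherwise.
2. If $f_1\le f_r<f_2$, take $v_r$.
3. If $f_2\le f_r<f_3$, take $v_c$ provided that $f_c\le f_r$.
4. If $f_r\ge f_3$, take $v_{cc}$ provided that $f_{cc}<f_3$.

If a proviso fails, the triangle shrinks toward $v_1$. A new vertex is ranked after old vertices of equal value. Initial ties are broken by the order in which the vertices are listed. The resulting sequence $\Delta_0,\Delta_1,\dots$ is a *run*, and a superscript $(k)$ refers to $\Delta_k$.

For strictly convex $f$ with bounded level sets, we use three facts from [7, Lemmas 3.3 and 3.5, Theorems 5.1 and 5.2]:

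- No shrink occurs.
- The three sequences $f_i^{(k)}$ are nonincreasing and have a common limit $f^*$.
- $\operatorname{diam}\Delta_k\to0$.

The acceptance rules then imply that every evaluated point has value at least $f^*$. A run *fails* if $\lim f_1^{(k)}>\inf f$.

### 2.2. Shapes and corners

The *aspect ratio* of a triangle is

$$
\kappa(\Delta)=\frac{(\operatorname{diam}\Delta)^2}{2\operatorname{area}\Delta}.
$$

The width of $\Delta$ in every direction is at least $\operatorname{diam}\Delta/\kappa(\Delta)$. The sine of its smallest angle lies between $1/\kappa$ and $2/\kappa$. Thus the shape goes to infinity in the sense of [7] exactly when $\kappa\to\infty$.

**Definition 2.1. (Corner.)** Let $f:\mathbb R^2\to\mathbb R$ be convex. A point $p$ is a *corner* of $f$ if it is not a minimizer and the set $\{f\le f(p)\}$ has more than one supporting line at $p$.

At a nonminimizer, the outer normals to this set are the positive multiples of the subgradients [10, Corollary 23.7.1]. Hence $p$ is a corner exactly when $\partial f(p)$ contains two linearly independent vectors. Differentiable functions have no corners. For $x^2+y^2+|x|$ and for $|x|+|y|$, every point $(0,y)$ with $y\ne0$ is a corner.

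## 3. Elongation in the Absence of Corners

**Theorem 3.1. (Failure with bounded shape requires a corner.)** *Let $f$ be strictly convex on $\mathbb R^2$ with bounded level sets, and consider a failing run. If a subsequence of its triangles has bounded aspect ratio and converges to $p$, then $p$ is a corner. Consequently, if the contour $\{f=f^*\}$ contains no corner, then $\kappa(\Delta_k)\to\infty$.*

**Proof.** The second assertion follows from the first by compactness. Suppose that $\kappa\le\kappa_0$ along the subsequence and that $p$ is not a corner. Since $f(p)=f^*>\min f$, there are a unit vector $\nu$ and $\alpha_0>0$ with $\partial f(p)\subset\{\alpha\nu:\alpha\ge\alpha_0\}$. Put $\epsilon=1/(11\kappa_0)$ and define the convex cone

$$
\Lambda=\{z:\nu\cdot z>\epsilon|z|\}.
$$

By upper semicontinuity of $\partial f$, all subgradients on some disc $U$ centered at $p$ are within $\epsilon\alpha_0/2$ of $\partial f(p)$. The subgradient inequality gives

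$$
f(u)-f(v)\ge\tfrac12\epsilon\alpha_0|u-v|\qquad\text{if }u,v\in U\text{ and }u-v\in\Lambda. \tag{3.1}
$$

**(i) Three types of triangle.** Say that a triangle has

- type I if $\mathbf a,\mathbf b\in\Lambda$;
- type II if both vectors $\mathbf a\pm4\mathbf b$ lie in $\Lambda$;
- type III if both vectors $\mathbf b\pm3\mathbf a$ lie in $\Lambda$.

Every ordered triangle in $U$ with $\kappa\le\kappa_0$ has one of these types. To see this, let $D$ be its diameter. By (3.1), neither $-\mathbf a$ nor $-\mathbf b$ lies in $\Lambda$, so $\nu\cdot\mathbf a$ and $\nu\cdot\mathbf b$ are at least $-\epsilon D$. If $\mathbf b\notin\Lambda$, then $|\nu\cdot\mathbf b|\le\epsilon D$. The width in direction $\nu$ is at least $11\epsilon D$, so $\nu\cdot\mathbf a\ge10\epsilon D$. Therefore

$$
\nu\cdot(\mathbf a\pm4\mathbf b)\ge6\epsilon D>\epsilon|\mathbf a\pm4\mathbf b|,
$$

which is type II. Symmetrically, $\mathbf a\notin\Lambda$ gives type III.

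**(ii) Transitions.** Assume that the vertices and trial points lie in $U$. By (2.1),

$$
v_1-v_r=\mathbf b,\qquad v_2-v_r=\mathbf a+\mathbf b,\qquad v_r-v_e=\tfrac12\mathbf a+\mathbf b.
$$

For types I and III, (3.1) gives $f_e<f_r<f_1$. An expansion occurs, with new edges $(\frac12\mathbf a+2\mathbf b,\mathbf a)$. Type I remains type I. Type III becomes type II, because $\mathbf b+\frac94\mathbf a$ and $\mathbf b-\frac74\mathbf a$ lie in $\Lambda$.

For type II we have $f_e<f_r<f_2$. If $f_r<f_1$, an expansion occurs and produces type I. Otherwise $v_r$ becomes the second vertex, and the new edges $(-\mathbf b,\mathbf a+\mathbf b)$ have type III.

Thus no contraction occurs, and at least one of any two consecutive moves is an expansion. The best vertex changes only in expansions, when the vector $\frac12\mathbf a+2\mathbf b\in\Lambda$ is subtracted from it.

**(iii) The contradiction.** Choose $k$ in the subsequence so large that

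$$
|v_1^{(k)}-p|+\frac{2(f_1^{(k)}-f^*)}{\epsilon\alpha_0}+3\sup_{i\ge k}\operatorname{diam}\Delta_i
$$

is less than the radius of $U$. As long as (ii) applies, (3.1) shows that the middle term bounds the distance from the best vertex to $v_1^{(k)}$. The next trial points therefore also lie in $U$. By induction (ii) applies forever, and the area doubles at least every two iterations. This contradicts $\operatorname{diam}\Delta_k\to0$. ∎

## 4. Move Sequences with Controlled Shape

This section constructs a sequence of labeled triangles without reference to a function. We use three moves.

| Move | New labeled triangle | New edges | Factor in $\det(\mathbf a,\mathbf b)$ |
|---|---|---|---|
| $\mathsf M$ | $(v_1,v_{cc},v_2)$ | $(\frac34\mathbf a+\frac12\mathbf b,\ \frac14\mathbf a-\frac12\mathbf b)$ | $-\frac12$ |
| $\mathsf L$ | $(v_1,v_2,v_{cc})$ | $(\mathbf a,\ \frac12\mathbf b-\frac14\mathbf a)$ | $\frac12$ |
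| $\mathsf R$ | $(v_r,v_1,v_2)$ | $(\mathbf b,\ \mathbf a)$ | $-1$ |

McKinnon's examples repeat $\mathsf M$. The *rejected point* $q$ of a move is $v_r$ for $\mathsf M$ and $\mathsf L$, and $v_e$ for $\mathsf R$. We write $x(v),y(v)$ for the coordinates of $v$.

**Proposition 4.1. (Model sequences.)** *There are constants $C\ge1$ and $\epsilon_0\in(0,\frac12)$ with the following property. Suppose that*

$$
0<\eta_0\le1,\qquad(1-\epsilon_0)\eta_n\le\eta_{n+1}\le\eta_n. \tag{4.1}
$$

*Then there are labeled triangles $T_k$, each obtained from its predecessor by $\mathsf M$, $\mathsf L$ or $\mathsf R$, positive numbers $\ell_k\to0$, and indices $n(k)\le k$ tending to infinity, such that for each $T_k$ and the move applied to it:*

1. *$x(v_1)$, $x(v_2)-x(v_1)$, $x(v_3)-x(v_2)$ and $-x(q)$ are all at least $\ell_k/C$;*
2. *$|x|\le C\ell_k$ and $|y|\le C\eta_{n(k)}\ell_k$ at each of $v_1,v_2,v_3,q$;*
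3. *$\kappa(T_k)\le C/\eta_{n(k)}$.*

We first group the moves into blocks and determine how each block changes the thickness and direction of a triangle.

### 4.1. Blocks of moves

Suppose that the $x$-components $a,b$ of $\mathbf a,\mathbf b$ are positive. Define

$$
t=\frac ba,\qquad r=\frac{\det(\mathbf a,\mathbf b)}{a^2},\qquad s=\text{the slope of }\mathbf a+\mathbf b.
$$

The number $r$ is a signed relative thickness. The $y$-components of the two edges are

$$
\Big(s-\frac r{1+t}\Big)a\qquad\text{and}\qquad\Big(st+\frac r{1+t}\Big)a. \tag{4.2}
$$

After $i$ moves $\mathsf M$, the $x$-components are $a\,a_i(t)$ and $a\,b_i(t)$, where

$$
(a_0,b_0)=(1,t),\qquad(a_{i+1},b_{i+1})=\big(\tfrac34a_i+\tfrac12b_i,\ \tfrac14a_i-\tfrac12b_i\big). \tag{4.3}
$$

The ratio $b_i/a_i$ evolves by $t\mapsto(1-2t)/(3+2t)$, which maps $(0,\frac12)$ into itself. Hence all $a_i,b_i$ are positive when $0<t<\frac12$. For $i=1,\dots,7$, the values of $4^ib_i$ are

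$$
1-2t,\quad1+6t,\quad9-10t,\quad17+38t,\quad89-42t,\quad225+262t,\quad937-74t. \tag{4.4}
$$

Also $4a_1=3+2t$, $4^3a_3=35+18t$ and $4^7a_7=4611+1874t$.

The *block* $B_m$ consists of $m$ moves $\mathsf M$, one move $\mathsf R$, and $j$ moves $\mathsf L$, in that order. Here $j=4$ if $m=1$, and $j=3$ if $m>1$. From the table of moves, $B_m$ replaces $(a,t,r)$ by $\big(b_m(t)a,\ \varphi_m(t),\ D_m(t)r\big)$, where

$$
\varphi_m=2^{-j}\Big(\frac{a_m}{b_m}+\frac12\Big)-\frac12,\qquad D_m=\frac{(-1)^{m+1}}{2^{m+j}\,b_m^2}. \tag{4.5}
$$

Let $J=[0.19,0.359]$. We call $B_m$ *admissible* at $t\in J$ if

$$
\varphi_m(t)\in J,\qquad b_m(t)\le\tfrac19,\qquad b_i(t)>\tfrac98b_m(t)\quad(0\le i<m). \tag{4.6}
$$

Since $\mathsf L$ replaces $t$ by $\frac t2-\frac14$, the first condition implies that the ratio exceeds $\frac12$ before each move $\mathsf L$. In particular, both $x$-components stay positive throughout an admissible block.

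The *widening rule* selects a block according to the current value of $t$:

| Range of $t$ | Block | $\varphi_m(t)$ | $D_m(t)$ | Image lies in |
|---|---|---|---|---|
| $[0.19,0.273]$ | $B_3$ | $\dfrac{7+106t}{16(9-10t)}$ | $\dfrac{64}{(9-10t)^2}$ | $[0.238,0.3583]$ |
| $(0.273,0.327)$ | $B_7$ | $\dfrac{2663+4266t}{16(937-74t)}$ | $\dfrac{512^2}{(937-74t)^2}$ | $[0.2609,0.278]$ |
| $[0.327,0.359]$ | $B_1$ | $\dfrac{34t-9}{32(1-2t)}$ | $\dfrac1{2(1-2t)^2}$ | $[0.191,0.356]$ |

All six functions in this table are increasing, and the functions (4.4) are affine. Each numerical bound here and in the next proof is therefore checked at the endpoints of an interval.

**Lemma 4.2. (Widening.)** *Each block in the widening rule is admissible on the closure of its range, where $0<D_m<7$. From any $t\in J$, the rule multiplies $r$ by a total factor of at least $1.07$ after some number of blocks not exceeding five.*

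**Proof.** The table gives the first condition of (4.6). The other two follow from these bounds:

- For $B_3$: $b_3\le7.1/64<\frac19$, both $b_0$ and $b_2$ exceed $\frac18$, and $8b_1-9b_3=(47-166t)/64>0$.
- For $B_7$: $b_7<0.06$, while $b_0,\dots,b_6>0.07$.
- For $B_1$: $b_1\le0.0865$ and $b_0\ge0.327$.

On the respective ranges, $1.26<D_3<2$, $0.311<D_7<1$ and $4.17<D_1<7$. It remains to consider a start with $B_7$. There are two cases.

*Case 1. The new ratio lies in $[0.2609,0.273]$.* The next block is $B_3$, with factor at least $1.56$ and image in $[0.3389,0.359]$. Then comes $B_1$, with factor at least $4.81$. The product of the three factors exceeds $2.3$.

*Case 2. The new ratio lies in $(0.273,0.278]$.* The next ratios lie in the intervals

$$
(0.273,0.278]\xrightarrow{B_7}[0.2609,0.2625]\xrightarrow{B_3}[0.3389,0.3415]\xrightarrow{B_1}[0.2446,0.2574],
$$

and the fifth block is $B_3$. The product of the five factors is at least

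$$
0.311^2\cdot1.56\cdot4.81\cdot1.48>1.07.\qquad∎
$$

**Lemma 4.3. (Narrowing.)** *For every sufficiently large $m$, the block $B_m$ is admissible on all of $J$, and $|D_m|\le\frac1{14}$ there.*

**Proof.** The recurrence (4.3) has eigenvalues

$$
\lambda=\frac{1+\sqrt{33}}8=0.8430\ldots,\qquad\mu=\frac{1-\sqrt{33}}8=-0.5930\ldots. \tag{4.7}
$$

Uniformly on $J$, we have $a_m=A(t)\lambda^m+O(|\mu|^m)$, where $A=(a_1-\mu)/(\lambda-\mu)>0$. Since $b_m=a_{m-1}-a_m$, it follows that, uniformly,

$$
b_m\to0,\qquad\frac{b_{m-1}}{b_m}\to\frac1\lambda>\frac98,\qquad\varphi_m\to\frac{\lambda}{8(1-\lambda)}-\frac7{16}=0.234\ldots.
$$

The middle limit gives $b_i>\frac98b_m$ whenever $i_0\le i<m$, for some fixed $i_0$. The functions $b_i$ with $i<i_0$ have a positive lower bound on $J$, so (4.6) holds for large $m$. Finally, $D_m=O((2\lambda^2)^{-m})$ and $2\lambda^2>1$. ∎

Fix an odd $m_0>7$ for which Lemma 4.3 applies to both $m_0$ and $m_0+1$. We use only these two blocks and the three widening blocks. The next lemma explains why four of the five have odd $m$.

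**Lemma 4.4. (Turning.)** *An admissible block $B_m$ changes $s$ by $-c_m(t)r$, where $c_m$ is continuous. If $m$ is odd, then $c_m>0$.*

**Proof.** For vectors $u,u'$ with positive $x$-components, the slope of $u'$ minus the slope of $u$ is $\det(u,u')/(x(u)x(u'))$. The new edges are fixed linear combinations of the old ones, so the change in $s$ has the stated form.

After $i$ moves $\mathsf M$, write the first edge as $\mathbf a_i=P_i\mathbf a+Q_i\mathbf b$. Then $P_i>Q_i$ for all $i$, because this holds for $i=0,1$ and $\mathbf a_{i+1}=\frac14\mathbf a_i+\frac12\mathbf a_{i-1}$. After $m$ such moves the sum of the edges is $\mathbf a_{m-1}$, and

$$
\det(\mathbf a+\mathbf b,\mathbf a_{m-1})=(Q_{m-1}-P_{m-1})\det(\mathbf a,\mathbf b).
$$

The slope has therefore moved in the direction of $-r$.

The move $\mathsf R$ preserves the sum of the edges and, for odd $m$, restores the original sign of the determinant. Each move $\mathsf L$ preserves that sign. It also moves the slope in the same direction as before, since $\det(\mathbf a+\mathbf b,\frac34\mathbf a+\frac12\mathbf b)=-\frac14\det(\mathbf a,\mathbf b)$ for the current edges. ∎

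### 4.2. Proof of Proposition 4.1

The proof controls in turn the thickness, the direction and the position of the triangles. All constants are independent of the sequence $\{\eta_n\}$.

**(i) Thickness.** Start with $a=1$, $t=\frac14$, $r=\eta_0$ and $s=0$. We group the blocks into *stages*, so that at the start of stage $n$,

$$
t\in J,\qquad\eta_n\le|r|\le7\eta_n. \tag{4.8}
$$

An *odd stage* begins with $B_{m_0}$, and an *even stage* begins with $B_{m_0+1}$. After this block, $|r|\le\eta_n/2<\eta_{n+1}$. The stage continues with the widening rule until $|r|\ge\eta_{n+1}$ for the first time. Since each factor is below $7$, this restores (4.8).

The factor $|D_m|$ of the first block has a positive lower bound on $J$. By Lemma 4.2, the number of moves in a stage is therefore bounded by a constant. An odd stage preserves the sign of $r$, and an even stage reverses it.

By Lemma 4.4 and compactness, there are constants $0<H_0\le H$ with two properties. Any stage changes $s$ by at most $H\eta_n$. An odd stage moves $s$ by at least $H_0\eta_n$ in the direction of $-r$. These constants are valid for every $\epsilon_0<\frac12$, and we now fix $\epsilon_0=H_0/(5H)\le\frac15$.

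**(ii) Direction.** We choose the kind of each stage so that, at the start of stage $n$,

$$
|s|\le5H\eta_n,\qquad\text{and}\qquad|s|\le3H\eta_n\ \text{ if }rs<0. \tag{4.9}
$$

This holds initially. There are three cases.

*Case 1: $rs\ge0$.* Use an odd stage. If $rs\ge0$ afterward, the new slope satisfies $|s|\le(5H-H_0)\eta_n\le5H\eta_{n+1}$. Otherwise it satisfies $|s|\le H\eta_n\le3H\eta_{n+1}$.

*Case 2: $rs<0$ and $|s|\le H\eta_n$.* Use an odd stage. Afterward $|s|\le2H\eta_n\le3H\eta_{n+1}$.

*Case 3: $rs<0$ and $|s|>H\eta_n$.* Use an even stage. The sign of $r$ changes and that of $s$ does not. Afterward $rs>0$ and $|s|\le4H\eta_n\le5H\eta_{n+1}$.

This defines the whole sequence of moves. Let $n(k)$ be the stage containing the move applied to $T_k$. Let $\ell_k$ be the value of $a$ at the start of the block containing that move. By (4.6), this value drops by a factor of at least $9$ from each block to the next.

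We use finitely many blocks, each admissible on a compact interval. Hence the $x$-components of the edges of $T_k$ lie between two positive constant multiples of $\ell_k$. Since stages have bounded length, (4.2), (4.8) and (4.9) show that the $y$-components are $O(\eta_{n(k)}\ell_k)$. Each move at most halves the area, so (4.8) also bounds the area below by a constant times $\eta_{n(k)}\ell_k^2$. This proves (3).

**(iii) Position.** The first vertex changes once per block, by $-\mathbf b$ at the move $\mathsf R$. These displacements are summable. Translate all the triangles so that the first vertices converge to the origin. Summing the remaining displacements, and using the monotonicity of $\eta_n$, gives $x(v_1)=O(\ell_k)$ and $y(v_1)=O(\eta_{n(k)}\ell_k)$. With (2.1), this proves (2).

Consider a block $B_m$ starting with $a=\ell$. Let $\ell'=b_m\ell,\ \ell'',\ \ell''',\dots$ be the starting values of $a$ in the subsequent blocks. The reflection in the present block reduces $x(v_1)$ by exactly $\ell'$. Thus $x(v_1)=\ell'+d$ before that reflection and $x(v_1)=d$ after it, where

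$$
\ell''\le d=\ell''+\ell'''+\cdots\le\tfrac18\ell'.
$$

In particular, $x(v_1)$ is at least a constant times $\ell$. By (2.1), the rejected points satisfy

$$
\begin{aligned}
x(q)&\le\big(\tfrac98b_m-b_i\big)\ell&&\text{at the moves }\mathsf M\ (0\le i<m),\\
x(q)&\le\ell'+d-2\ell'\le-\tfrac78\ell'&&\text{at the move }\mathsf R,\\
x(q)&\le d-\tfrac12\ell'\le-\tfrac38\ell'&&\text{at the moves }\mathsf L.
\end{aligned}
$$

By (4.6) and compactness, each right-hand side is at most a negative constant times $\ell$. This proves (1). ∎

## 5. Failure with Bounded or Slowly Growing Aspect Ratio

Suppose that a convex function satisfies

$$
f(v_1)<f(v_2)<f(v_3)<f(q) \tag{5.1}
$$

for every model triangle $T_k$ with $k\ge k_0$. Then $T_{k_0},T_{k_0+1},\dots$ is a Nelder–Mead run. Indeed, at a move $\mathsf M$ or $\mathsf L$ we have $f_r>f_3$, and convexity gives $f_{cc}\le\frac14f_1+\frac14f_2+\frac12f_3<f_3$. At a move $\mathsf R$, relation (5.1) for the next triangle gives $f_r<f_1$, while $f_e>f_3$. In both cases (5.1) also gives the correct new ordering.

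For $K\ge2C^2$, put $w(x)=\max(x,-Kx)$. Parts (1) and (2) of Proposition 4.1 show that

$$
\text{along the list }0,v_1,v_2,v_3,q,\text{ the value }w(x)\text{ rises by at least }\ell_k/C\text{ at each step.} \tag{5.2}
$$

### 5.1. Convergence to a corner

**Theorem 5.1. (Failure with bounded shape at every corner.)** *Let $f:\mathbb R^2\to\mathbb R$ be convex, and let $p$ be a corner of $f$. There is a run converging to $p$ with $\sup_k\kappa(\Delta_k)<\infty$. Moreover, for some $c>0$, the point accepted at each iteration $k$ has value at most $f_3^{(k)}-c\operatorname{diam}\Delta_k$.*

**Proof.** Take $p$ as the origin, and let $h(z)=\max_{g\in\partial f(0)}g\cdot z$ be the directional derivative. Since $f$ is convex and locally Lipschitz,

$$
f(z)=f(0)+h(z)+o(|z|).
$$

The compact convex set $\partial f(0)$ omits the origin and contains independent vectors. It therefore generates a sector with angle strictly between $0$ and $\pi$. Take a subgradient $g_0$ on a boundary ray, and let $e_0$ be the unit normal to that ray pointing out of the sector. Then $h(e_0)=0$ and $h(-e_0)>0$. For $\delta>0$ we have $h(e_0+\delta g_0)\ge\delta|g_0|^2>0$. Taking $\delta$ small and normalizing gives a unit vector $e$ with

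$$
h(e)>0,\qquad K:=\frac{h(-e)}{h(e)}\ge2C^2.
$$

Choose orthonormal coordinates with $e$ along the positive $x$-axis. Then $h(x,0)=h(e)w(x)$.

Apply Proposition 4.1 with a constant sequence $\eta_n=\eta$. Since $h$ is Lipschitz, part (2) lets us choose $\eta$ so small that

$$
|h(x,y)-h(e)w(x)|\le\frac{h(e)\ell_k}{4C}
$$

at $v_1,v_2,v_3,q$. By (5.2), for all $k$ beyond some $k_0$, each inequality in (5.1) holds with a gap of at least $h(e)\ell_k/(4C)$.

Hence $\Delta_k=T_{k_0+k}$ is a run. It converges to the origin, and $\kappa(\Delta_k)\le C/\eta$. Each accepted point has value at most $f_3-\frac12(f_3-f_2)$. Since $\operatorname{diam}T_k\le3C\ell_k$, the last assertion follows. ∎

Theorems 3.1 and 5.1 together identify the exact scope of the suggestion in [7].

**Corollary 5.1. (Characterization.)** *Let $f$ be strictly convex on $\mathbb R^2$ with bounded level sets. Then $\kappa(\Delta_k)\to\infty$ in every failing run if and only if $f$ has no corner.* ∎

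### 5.2. Arbitrarily slow elongation

**Theorem 5.2. (No rate of elongation for $C^1$ functions.)** *Let $\omega_k\ge1$ tend to infinity. There are a strongly convex $C^1$ function on $\mathbb R^2$ and a run converging to a point of nonzero gradient such that $\kappa(\Delta_k)\le\omega_k$ for all large $k$.*

**Proof.** Define $\eta_0=1$ and

$$
\eta_{n+1}=\max\Big\{(1-\epsilon_0)\eta_n,\ \sup_{i>n}\omega_i^{-1/2}\Big\}.
$$

Then (4.1) holds, $\eta_n\to0$, and $\eta_n\ge\omega_n^{-1/2}$. Take the corresponding model sequence, and define $G$ on $[0,\infty)$ by $G(0)=0$ and

$$
G'(u)=2u+5C^2\sup_k\ \eta_{n(k)}\min\{1,Cu/\ell_k\}.
$$

The supremum is nondecreasing in $u$ and vanishes at $0$. It is continuous because $\eta_{n(k)}\to0$. With $K=2C^2$, put

$$
f(x,y)=G(w(x))+y+y^2.
$$

Then $f$ is $C^1$, the function $f-x^2-y^2$ is convex, and $\nabla f(0)=(0,1)$.

By (5.2), the term $G(w(x))$ rises by at least $G'(\ell_k/C)\,\ell_k/C\ge5C\eta_{n(k)}\ell_k$ at each step along $v_1,v_2,v_3,q$. For large $k$, we have $|y+y^2|\le2C\eta_{n(k)}\ell_k$ at these points. Thus (5.1) holds from some $k_0$ on, and $\Delta_k=T_{k_0+k}$ is a run converging to the origin. Finally,

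$$
\kappa(\Delta_k)\le C/\eta_{k_0+k}\le C(1-\epsilon_0)^{-k_0}\omega_k^{1/2},
$$

which is at most $\omega_k$ for large $k$. ∎

In both constructions, every expansion point tested is worse than all three vertices. Theorems 5.1 and 5.2 therefore also hold for the algorithm without expansions [6], and for the rule of [9] that accepts $v_e$ whenever $f_e<f_1$.

## 6. Failure from Every Rational Triangle

Let $\mathcal F$ denote the class of strictly convex $C^3$ functions on $\mathbb R^2$ with bounded level sets.

**Theorem 6.1. (Simultaneous failure.)** *For every countable family of nondegenerate initial triangles, there is a function in $\mathcal F$ on which the run from each member fails. In particular, one function in $\mathcal F$ causes failure from every nondegenerate triangle with rational vertices.*

We show that any successful run can be made to fail by changing the function in an arbitrarily small level set. This needs a gluing lemma and a version of McKinnon's example.

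**Lemma 6.1. (Gluing.)** *Let $f,g\in\mathcal F$ and $\min f\le\alpha<\beta$. There are $F\in\mathcal F$ with $F\ge f$, and a function $\tilde g=c+\epsilon g$ with $\epsilon>0$, such that:*

1. *$F=f$ on $\{f\ge\beta\}$, and $F<\beta$ on $\{f<\beta\}$;*
2. *$F=\tilde g$ on $\{f\le\alpha\}$, and $F\ge\tilde g$ on $\{f\le\beta\}$.*

**Proof.** Put $\delta=(\beta-\alpha)/4$ and $c=(\alpha+\beta)/2$. Choose $\epsilon$ with $|\epsilon g|<\delta$ on $\{f\le\beta\}$. Let $\zeta$ be smooth and convex, with $\zeta(u)=|u|$ for $|u|\ge\delta$, and set $S(u,v)=\frac12(u+v+\zeta(u-v))$.

The function $S$ is convex, nondecreasing in each argument, and at least $\max(u,v)$. It satisfies $S(u+d,v+d)=S(u,v)+d$. These properties imply that $S(f,\tilde g)$ is strictly convex.

Define $F=S(f,\tilde g)$ on $\{f\le\beta\}$ and $F=f$ elsewhere. The two formulas agree near $\{f=\beta\}$, where $f-\tilde g>\delta$. Hence $F\in\mathcal F$, and strict convexity gives $F<\beta$ inside that contour. On $\{f\le\alpha\}$ we have $\tilde g-f>\delta$, so $F=\tilde g$. ∎

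We apply this lemma after finitely many iterations, choosing $\beta$ below every evaluated value that exceeds $\alpha$. Call an evaluated point *low* if its value is at most $\alpha$. By (1), replacing $f$ by $F$ can affect only comparisons between two low points.

**Lemma 6.2. (McKinnon's configuration [8].)** *Let $z_k=(\lambda^k,\mu^k)$, with $\lambda,\mu$ as in (4.7). There is $g\in\mathcal F$ with $\nabla g(0)\ne0$ such that*

$$
g(0)<g(z_{k+1})<g(z_k)<g(z_{k+1}-z_k)\qquad(k\ge0),
$$

*and such that $g>g(z_0)$ at both $2z_1-\frac12z_0$ and $2z_0-\frac12z_1$.*

**Proof.** Since $|\mu|<\lambda^3$, we can choose $\tau>3$ with $|\mu|<\lambda^\tau$. Put

$$
g(x,y)=\max(x,-7x)^\tau+\epsilon(y+y^2).
$$

The numbers $7(1-\lambda)$, $2\lambda-\frac12$ and $2-\frac\lambda2$ all exceed $1$. For $\epsilon=0$ the inequalities therefore hold, and the displayed ones have gaps of at least a constant times $\lambda^{\tau k}$. The terms in $y$ contribute $O(\epsilon|\mu|^k)$, so any sufficiently small $\epsilon>0$ works. ∎

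The triangle $(0,z_{k+1},z_k)$ has reflection point $z_{k+1}-z_k$ and inside contraction point $z_{k+2}$.

**Lemma 6.3. (Forcing one run to fail.)** *Let $f\in\mathcal F$, let $\sigma>\min f$, and fix a nondegenerate initial triangle. There is $F\in\mathcal F$ on which its run fails, with $F\ge f$ everywhere, $F=f$ on $\{f\ge\sigma\}$, and $F<\sigma$ on $\{f<\sigma\}$.*

**Proof.** If the run fails on $f$, take $F=f$. Otherwise we apply Lemma 6.1 at most twice, each time with $\beta<\sigma$.

**(i) Making the minimizer a vertex.** Suppose that the minimizer is never a vertex. Then the best value decreases strictly infinitely often and tends to $\min f$. Stop after an iteration that produces a new best vertex $z$ with $\alpha=f(z)<\sigma$.

The only possible low point besides $z$ is an expansion point rejected in favor of $z$ in this iteration. Apply Lemma 6.1 with $g(v)=|v-z|^2$. Such a point is still rejected, so the run up to this time is unchanged. The new function is minimized at $z$. We rename it $f$.

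**(ii) Identifying the low points.** We may now assume that the minimizer $z$ is the best vertex from some iteration $k_0$ on. No expansion is tried thereafter, and $f_3^{(k)}$ tends to $f(z)$ while remaining larger. Choose $N>k_0$ such that $\alpha=f_3^{(N)}$ is less than $\sigma$, less than $f_3^{(N-1)}$, and less than the value of every point other than $z$ evaluated before iteration $k_0$.

No vertex discarded during the first $N$ iterations is low. A low point other than the vertices of $\Delta_N$ must therefore be a reflection point rejected at an iteration $k$ with $k_0\le k<N$.

That iteration cannot be an inside contraction, for then $f_r\ge f_3^{(k)}>\alpha$. If it is an outside contraction, then $f_3^{(k+1)}\le f_r\le\alpha$, which forces $k=N-1$. There is thus at most one additional low point $q$, and it is no better than any vertex of $\Delta_N$.

**(iii) Inserting the configuration.** Choose affine coordinates in which the ordered triangle $\Delta_N$ is $(0,z_1,z_0)$. If $q$ exists, the relation $v_r=2v_c-\frac12(v_1+v_2)$ at iteration $N-1$ shows that $q$ is $2z_1-\frac12z_0$ or $2z_0-\frac12z_1$.

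Apply Lemma 6.1 with the function $g$ of Lemma 6.2. Then $F(0)<F(z_1)<F(z_0)<F(q)$, the last inequality applying when $q$ exists. This is the ranking already used by the algorithm, so the first $N$ iterations are unchanged.

All the points $z_k$ lie in $\Delta_N\subset\{f\le\alpha\}$, where $F=\tilde g$. At $u=z_{k+1}-z_k$ we have either $F(u)\ge\tilde g(u)$ or $F(u)>\beta$. In both cases $F(u)>F(z_k)$. The run therefore continues through the triangles $(0,z_{k+1},z_k)$ and converges to the origin. The origin is interior to $\{f\le\alpha\}$, so $\nabla F(0)=\nabla\tilde g(0)\ne0$, and the run fails. ∎

**Proof of Theorem 6.1.** Enumerate the triangles, repeating them if the family is finite. Start with $F_0=x^2+y^2$ and $\sigma_0=1$. Obtain $F_j$ by applying Lemma 6.3 to $F_{j-1}$, $\sigma_{j-1}$ and the $j$th triangle. Then choose $\sigma_j\in(\min F_j,\sigma_{j-1})$ below the limiting value of this failing run, and so close to $\min F_j$ that $S_j=\{F_j\le\sigma_j\}$ has diameter less than $1/j$.

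Each $S_j$ lies in the interior of $S_{j-1}$, and these sets have a single common point $z$. For $i\ge j$, we have $F_i=F_j$ outside the interior of $S_j$ and $F_i\le\sigma_j$ on $S_j$. The increasing sequence $F_j$ therefore converges to a finite convex function $f$ with the same two properties.

Near any point other than $z$, the function $f$ coincides with some $F_j$. Hence it is $C^3$ there and is not affine on any segment. It is thus strictly convex, with bounded level sets and minimizer $z$. Since $f=\sigma_j$ on the boundary of $S_j$, we also have $\sigma_j\downarrow f(z)$.

The $j$th run on $F_j$ evaluates only points of value greater than $\sigma_j$, and $f=F_j$ at all such points. The same run therefore occurs on $f$, and it fails.

It remains to obtain smoothness at $z$. Let $\theta$ be a smooth convex function that is zero on $(-\infty,0]$ and positive on $(0,\infty)$. Each $\theta(f-\sigma_j)$ is $C^3$, since it vanishes near $z$. Choose $c_j>0$ so that $c_j\theta(f-\sigma_j)$ has $C^3$ norm at most $2^{-j}$ on the disc of radius $j$ about the origin. Then

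$$
\hat f=\sum_{j\ge1}c_j\,\theta(f-\sigma_j)
$$

is $C^3$. It is a convex, strictly increasing function of $f$, so it belongs to $\mathcal F$ and gives the same result as $f$ in every comparison. All the specified runs fail on $\hat f$. ∎

## 7. Conclusions and Open Questions

For strictly convex functions on the plane with bounded level sets, corners of contour lines determine whether failure must be visible in the shape of the simplex. Without corners the aspect ratio tends to infinity, although continuous differentiability gives no rate. At a corner, a run can fail while satisfying both an angle bound and a decrease proportional to the diameter. Theorem 6.1 limits the results of [7] in another direction: even for $C^3$ functions, they cannot be strengthened to convergence to the minimizer from some nonempty open set of initial triangles.

Three questions remain.

1. Is there a strictly convex function on the plane, with bounded level sets, for which the failing initial triangles have positive Lebesgue measure?
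2. The best vertex changes infinitely often in the runs of Theorem 5.1. Can failure with bounded shape occur on a strictly convex function while the best vertex stays fixed?
3. The angle bound in Theorem 5.1 depends on the corner, and we have not optimized it. How close to equilateral can all the triangles of a failing run remain?
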